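\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fa}{\mathfrak{a}}
\def\t{^{\top}}

\begin{document}

\title{\textbf{The Return of Higher-Order Degeneracy in Finite Mixture Normal Regression Models with Panel Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In a normal mixture regression, two or more periods improve the rate at which a second component can be detected from $n^{-1/8}$ to $n^{-1/4}$. This paper asks how much of the gain survives against $m$ components. We fix $m$ and the panel length $T\ge2$, take a compact parameter space, and bound the mixing proportions below by a sufficiently small constant. With type-specific period effects, the minimax separation rate is $n^{-1/(2r)}$ for an integer $r=r_T(m)$, and no non-collinear design with finite moments is harder. We show that $r=2$ exactly when $m\le T$, that $r=3$ exactly when $T<m<2T$, and that
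\[
c_T\,m^{1/(\lfloor T/2\rfloor+1)}\le r_T(m)\le C_T\,m^{1/\lfloor T/2\rfloor}.
\]
The corresponding order is $2m$ in a cross section, and it is proportional to $m^{1/T}$ when the components share one variance. Thus, in these designs, no fixed panel length removes the degeneracy, and unequal variances cancel the benefit of about half of the periods. We also characterize the designs for which $n^{-1/4}$ remains attainable.
\end{abstract}

\section{Introduction}

Finite mixtures are a standard description of latent types in panel data. The number of types is rarely known, so it matters how different the types must be before the data can reveal them. For normal components, this question is complicated by the heat equation: dispersion in the component means can be offset by a reduction in the component variances. In a cross section, this degeneracy slows the detection of a second component to the rate $n^{-1/8}$ \citep{chenli,ks}, compared with $n^{-1/4}$ in strongly identifiable families \citep{chen}.

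\citet{hk} study normal mixture regressions with $T\ge2$ conditionally independent periods. They observe that the score for the variance is then no longer proportional to the second derivative with respect to the intercept. They conclude that the model is strongly identifiable and develop tests for one additional component that operate at the rate $n^{-1/4}$; see also \citet{hk25}.

This paper shows how far that conclusion extends. We test one component against $m$ components and derive lower bounds that apply to all tests, together with upper bounds. Throughout, $T$ and $m$ are fixed as $n$ grows, the parameter space is compact, and the regressors are non-collinear with finite moments. The mixing proportions are bounded below by a constant, which some of the lower bounds require to be small. We make three contributions.

First, we identify the designs in which the degeneracy returns. They are those in which random coefficients can reproduce the covariance matrix of the errors. Examples are two periods with a type-specific trend, and any number of periods with type-specific period effects, as in \citet{bm}. In such designs, the information matrix in Proposition 3(c) of \citet{hk} is singular. The rate $n^{-1/4}$ is still attainable against two components, and we give the exact number of components at which it is lost.

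Second, we show that period effects form a least favorable design, with minimax separation rate $n^{-1/(2r_T(m))}$ for an integer $r_T(m)$. The rate is $n^{-1/4}$ for $m\le T$, is $n^{-1/6}$ for $T<m<2T$, and is $n^{-1/8}$ or slower for $m\ge2T$.

Third, as our main result, we prove that $r_T(m)$ lies between constant multiples of $m^{1/(\lfloor T/2\rfloor+1)}$ and $m^{1/\lfloor T/2\rfloor}$. A count of parameters and moment equations suggests $m^{1/T}$, and Gaussian cubature attains that order. Our construction shows that the count is wrong for every $T\ge3$: the exponent is about $2/T$. The upper bound rests on a statement about arbitrary point sets. Given $m$ nonzero points of $\R^{2a}$, some harmonic polynomial of degree $O(m^{1/a})$ vanishes at the origin, is nonnegative at all of the points, and is positive at one of them.

The closest earlier work concerns overfitted normal mixtures. \citet{hn} relate their convergence rates to a polynomial system, which is the case $T=1$ of ours. The order of that system is $2m$, a result of Zhang and Zhang reported in \citet{nlrh}. The latter paper obtains the same order in every dimension when the covariance matrices are unrestricted. For spherical covariances, \citet{dwivedi} find the contrast between $n^{-1/8}$ in one dimension and $n^{-1/4}$ in higher dimensions for a symmetric two-component fit. We know of no earlier bound for spherical covariances that is sublinear in $m$, and of no earlier construction that improves on the order given by cubature. Moment matching is a standard route to lower bounds for mixtures \citep{heinrich,wy}. Our short proof for the range in which $r_T(m)=4$ adapts a bound of \citet{bot} for spherical designs of harmonic index, whose weighted analogues are studied by \citet{hirao}. In a fixed dimension, the bound of \citet{bot} stays bounded as the degree grows, so our main result needs a different argument.

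Section \ref{sec:model} defines the model. Section \ref{sec:rates} derives the separation rates, and Section \ref{sec:order} evaluates their exponent. All proofs are in the appendices. We write $:=$ for a definition and $|\cdot|$ for the Euclidean norm, or for the degree of a multi-index. The positive constants $c$ and $C$ may change from line to line.

\section{Heteroskedastic normal mixture panel regression model}\label{sec:model}

We observe $n$ independent copies of $W=(Y,X)$. Here $Y\in\R^T$, and $X$ is a $T\times(q+1)$ matrix that contains an intercept and $q$ regressors. Given $X$, the outcome has distribution
\begin{equation}\label{eq:model}
\sum_{j=1}^{M}\alpha_j\,N(X\beta_j,\sigma_j^2I_T),\qquad \theta_j:=(\beta_j,\sigma_j^2)\in\Theta .
\end{equation}
The law of $X$, which we call the design, does not depend on the parameters. This is the model of \citet{hk} without regressors that have a common coefficient. Adding such regressors does not affect our lower bounds, because their coefficient can be held fixed.

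\begin{assumption}\label{as:1}
(a) $T\ge2$. (b) $\Theta\subset\R^{q+1}\times(0,\infty)$ is compact and has nonempty interior. (c) $X$ has finite moments of all orders, and $\E[X\t X]$ is non-singular.
\end{assumption}

Fix $m\ge2$ and $\epsilon\in(0,1/m]$. Let $\mathcal G(\delta)$ be the set of mixtures (\ref{eq:model}) with $M=m$, $\min_j\alpha_j\ge\epsilon$, and $\max_{j,l}|\theta_j-\theta_l|\ge\delta$. Some of the $\theta_j$ may coincide. The minimax risk of testing homogeneity is
\[
R_n(\delta):=\inf_{\varphi}\Big\{\sup_{\theta\in\Theta}\E_\theta[\varphi]+\sup_{G\in\mathcal G(\delta)}\E_G[1-\varphi]\Big\},
\]
where $\varphi$ ranges over all tests. A rate $\delta_n^*$ is \emph{attainable} if $R_n(\delta_n)\to0$ whenever $\delta_n/\delta_n^*\to\infty$. It is a \emph{lower bound} if $R_n(\delta_n)\to1$ whenever $\delta_n/\delta_n^*\to0$. A rate with both properties is the \emph{minimax separation rate}.

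Our lower bounds depend on the design through
\[
p:=\min\{\operatorname{rank}A:\ A\text{ is positive semidefinite and }XAX\t=I_T\text{ almost surely}\},
\]
with $p=\infty$ if no such $A$ exists. We always have $p\ge T$, and $p=\infty$ if $q+1<T$. We have $p=T$ if $XB$ is almost surely orthogonal for some fixed $(q+1)\times T$ matrix $B$. This holds when $X$ includes period dummies or a polynomial trend of degree $T-1$, whatever else it includes.

If $XAX\t=I_T$, the heat equation shows that the component density $f$ satisfies
\begin{equation}\label{eq:heat}
\nabla_{\sigma^2}f=\tfrac12\operatorname{tr}\big(A\,\nabla_{\beta\beta\t}f\big).
\end{equation}
Hence strong identifiability fails whenever $p<\infty$. For example, observe each unit over a full cycle of $T$ seasons, starting in a uniformly drawn season, and use $T-1$ seasonal dummies. This design has $p=T$ and satisfies Assumptions 1 and 2 of \citet{hk}.\footnote{If their rank condition is read as applying to the regressors of all periods stacked together, take instead $X=[\mathbf 1,O]$ with $O$ uniformly distributed on the orthogonal group.} By (\ref{eq:heat}), the information matrix in their Proposition 3(c) is singular, so that statement needs a further condition on the regressors.

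\section{Separation rates for $H_0:M=1$ against $H_A:2\le M\le m$}\label{sec:rates}

An \emph{array} of size $m$ in $\R^T$ consists of weights $\alpha_j>0$ with sum one, vectors $\mu_j\in\R^T$ that are not all zero, and real numbers $v_j$, for $j=1,\dots,m$. Define
\begin{equation}\label{eq:F}
F(\xi):=\sum_{j=1}^m\alpha_j\exp\big(\mu_j\t\xi+v_j|\xi|^2/2\big)=1+\sum_{|\gamma|\ge1}F_\gamma\,\xi^\gamma .
\end{equation}
The \emph{order} of the array is the smallest $|\gamma|\ge1$ with $F_\gamma\ne0$. For small $\delta>0$, it is the degree of the first moment that distinguishes $\sum_j\alpha_jN(\delta\mu_j,(1+\delta^2v_j)I_T)$ from $N(0,I_T)$. Let $r_T(m)$ be the largest order of an array of size $m$ in $\R^T$. It is nondecreasing in $m$, and Lemma \ref{lem:mean} shows that $2\le r_T(m)\le m$ for $T\ge2$.

\begin{proposition}\label{prop:rate}
Suppose that Assumption \ref{as:1} holds.
\begin{itemize}
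\item[(a)] The rate $n^{-1/(2r_T(m))}$ is attainable.
\item[(b)] If $p<\infty$ and $\epsilon$ is below a positive constant that depends only on $(p,m)$, then $n^{-1/(2r_p(m))}$ is a lower bound. If also $p=T$, it is the minimax separation rate.
\item[(c)] If $m\le p$, the minimax separation rate is $n^{-1/4}$. If $m>p$, then $n^{-1/6}$ is a lower bound. Both statements hold for every $\epsilon\in(0,1/m]$.
\end{itemize}
\end{proposition}

The test behind parts (a) and (c) uses finitely many Hermite moments of the residuals, interacted with monomials in $X$. The next proposition shows that the lower bound also applies when the null model has several components. It therefore limits sequential tests and information criteria as well.

\begin{proposition}\label{prop:M0}
Suppose that Assumption \ref{as:1} holds, $p<\infty$, and $0<\delta_n=o(n^{-1/(2r_p(m))})$. Fix a mixture with $M_0$ distinct components, one of which is interior to $\Theta$. For large $n$, that component can be replaced by $m$ components, with fixed positive proportions and $\max_{j,l}|\theta_j-\theta_l|\ge\delta_n$, so that the total variation distance between the two laws of the sample tends to zero. Any estimator with $\Pr(\hat M=M_0)\to1$ under the fixed mixture has the same property under these alternatives, which have more than $M_0$ components.
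\end{proposition}

\section{The order of degeneracy}\label{sec:order}

\subsection{Few components}

\begin{proposition}\label{prop:few}
Let $T\ge2$ and $m\ge2$. Then (a) $r_T(m)=2$ if and only if $m\le T$; (b) $r_T(m)=3$ if and only if $T<m<2T$; and (c) $r_T(m)=4$ if $2T\le m<(T+1)(T+2)/6$.
\end{proposition}

The transitions at $m=T+1$ and $m=2T$ are produced by equally likely types with a common variance. Their means form a regular simplex and a cross-polytope, respectively. With two periods and a type-specific trend, for instance, the minimax separation rates against two, three, and four types are $n^{-1/4}$, $n^{-1/6}$, and $n^{-1/8}$. The last value uses $r_2(4)\le4$.

\subsection{Many components}

As a benchmark, suppose that all $v_j$ are equal. An array of order greater than $2k\ge2$ is then a cubature rule of degree $2k$ for a normal distribution. Such a rule needs at least $\binom{T+k}{T}$ nodes, since otherwise the square of a nonzero polynomial of degree at most $k$ would vanish at every node. The product Gauss--Hermite rule uses $(k+1)^T$ nodes \citep[see][]{stroud}. The largest order with a common variance is therefore proportional to $m^{1/T}$. Unequal variances change this exponent.

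\begin{proposition}\label{prop:many}
For every $T\ge2$, there are positive constants $c_T$ and $C_T$ such that, for all $m\ge2$,
\[
c_T\,m^{1/(\lfloor T/2\rfloor+1)}\le r_T(m)\le C_T\,m^{1/\lfloor T/2\rfloor}.
\]
\end{proposition}

For the lower bound, we divide the periods into two blocks of nearly equal length. In the first block, we match all moments up to degree $t$ with a mixture in which only $O(t)$ components have a reduced variance. All other components have exactly the null variance. In the second block, only those $O(t)$ components need a cubature rule to make up the missing variance. The costs of the two blocks are thus added, whereas a product rule multiplies them. The exchange between the blocks is in the spirit of the mean value theorem of \citet{asg}. The weights are chosen on widely separated scales, so the resulting constant in Proposition \ref{prop:rate}(b) may be very small.

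For the upper bound, the argument by squares is unavailable, because the mean of a square involves the unknown $v_j$. Harmonic polynomials eliminate the $v_j$, and the next result shows that they can imitate a square on any finite set.

\begin{proposition}\label{prop:harm}
For every $a\ge1$, there is a constant $C_a$ with the following property. For any set $S$ of $m\ge1$ nonzero points in $\R^{2a}$, there is a real harmonic polynomial $h$ of degree at most $C_am^{1/a}$ such that $h(0)=0$, $h\ge0$ on $S$, and $h>0$ at some point of $S$.
\end{proposition}

No separation or general position is assumed. This is essential, because the means of an array may be clustered at many scales.

\section{Conclusion}

Repeated observations postpone the degeneracy of normal mixtures, but they need not remove it. Under Assumption \ref{as:1}, with mixing proportions bounded below, the rate $n^{-1/4}$ is attainable against $m$ components exactly when $m\le p$. With type-specific period effects, this requires at least as many periods as types. For a fixed panel length, the order of degeneracy is then unbounded in $m$, and its growth exponent is $2/T+O(T^{-2})$. We have not determined the exact exponent between $1/(\lfloor T/2\rfloor+1)$ and $1/\lfloor T/2\rfloor$.

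\appendix

\section{Proofs of propositions}

\begin{proof}[Proof of Proposition \ref{prop:rate}]
\emph{Upper bounds.} Let $r=r_T(m)$ for part (a), and let $r=2$ for part (c) with $m\le p$. Put $\bar r=\max(r,4)$. For $\theta=(\beta,\sigma^2)$, let $H_\gamma(W;\theta)$ be the coefficient of $\xi^\gamma$ in $\exp\{\xi\t(Y-X\beta)-\sigma^2|\xi|^2/2\}$. Let $\psi(W;\theta)$ collect the products of the $H_\gamma$, $1\le|\gamma|\le\bar r$, with all monomials in $X$ of degree at most $\bar r$. The test statistic is
\[
Q_n:=\min_{\theta\in\Theta}\Big|n^{-1}\sum_{i=1}^n\psi(W_i;\theta)\Big|.
\]
The vector $\psi$ is a polynomial in $\theta$ whose coefficients have uniformly bounded variances. Hence $Q_n=\min_\theta|\E_G\psi(W;\theta)|+O_p(n^{-1/2})$, uniformly over mixtures $G$ on $\Theta$. The leading term is zero under the null hypothesis.

Fix $G\in\mathcal G(\delta)$ and $\theta\in\Theta$. Put $u_j=\beta_j-\beta$, $v_j=\sigma_j^2-\sigma^2$, $\rho=\max_j|u_j|$, and $\nu=\max_j|v_j|$. Then $\E_G[H_\gamma\mid X]=F_\gamma(X)$, the coefficient in (\ref{eq:F}) with $\mu_j=Xu_j$. This is a polynomial in $X$ of degree at most $\bar r$. Such polynomials, modulo almost sure equality, form a finite-dimensional space. Equivalence of norms on that space gives
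\[
|\E_G\psi(W;\theta)|\ge c\,\mathcal D,\qquad \mathcal D:=\sum_{1\le|\gamma|\le\bar r}\E|F_\gamma(X)|.
\]

We claim that $\mathcal D\ge c\rho^r$. For part (a), Lemma \ref{lem:compact}, applied conditionally on $X$, gives
\[
\mathcal D\ge c\,\E\min(1,\max_j|Xu_j|)^r\ge c\min(1,\rho)^r\inf_{|u|=1}\E\min(1,|Xu|)^r.
\]
The infimum is positive by Assumption \ref{as:1}(c), and $\rho$ is bounded, so the claim follows.

For part (c), suppose that $\mathcal D/\rho^2\to0$ along a sequence. Pass to a subsequence on which the weights converge and $u_j/\rho\to\hat u_j$. The terms of degree one give $\sum_j\alpha_j\hat u_j=0$. Hence $A:=\sum_j\alpha_j\hat u_j\hat u_j\t$ is nonzero and has rank at most $m-1$. The terms of degree two give $XAX\t=\lambda I_T$ almost surely, where $\lambda=-\lim\sum_j\alpha_jv_j/\rho^2$. Because $T\lambda=\operatorname{tr}(A\,\E[X\t X])>0$, we obtain $p\le m-1$, a contradiction.

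Inequality (\ref{eq:four}) below gives $\nu^2\le C(\mathcal D+\rho^4)$. As $r\ge2$ and $\mathcal D$ is bounded, we have $\delta\le2(\rho+\nu)\le C\mathcal D^{1/r}$. Therefore $\min_\theta|\E_G\psi|\ge c\delta^r$ on $\mathcal G(\delta)$. If $n^{1/2}\delta_n^r\to\infty$, both error probabilities of the test that rejects for $Q_n>(n^{-1/2}\delta_n^r)^{1/2}$ tend to zero uniformly.

\emph{Lower bounds.} Suppose that $(\alpha_j,u_j,v_j)_{j\le m}$ are fixed, that the $u_j\in\R^{q+1}$ are not all equal, and that $F_\gamma(X)=0$ almost surely for $1\le|\gamma|<\ell$. Take $(\beta^*,\sigma^{*2})$ interior to $\Theta$, and give weight $\alpha_j$ to
\[
\theta_j=\big(\beta^*+\delta\sigma^*u_j,\ \sigma^{*2}(1+\delta^2v_j)\big).
\]
For small $\delta$, these points lie in $\Theta$ and $\max_{j,l}|\theta_j-\theta_l|\ge c\delta$. By Parseval's identity for Hermite polynomials, the chi-square divergence from the null distribution, given $X$, is
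\[
\chi^2(\delta)=\sum_{|\gamma|\ge\ell}\gamma!\,F_\gamma(X)^2\,\delta^{2|\gamma|}.
\]
Let $\delta_X=c_0/(1+|X|)$ with $c_0$ small. At $\delta=\delta_X$, the standardized means are bounded and the variance ratios lie in $[1/2,3/2]$, so $\chi^2(\delta_X)\le C$. Thus $\chi^2(\delta)\le C(\delta/\delta_X)^{2\ell}$ for $\delta\le\delta_X$. The squared Hellinger distance is at most $\min(\chi^2,2)$, so it satisfies this bound for $\delta>\delta_X$ as well. After integration over $X$, it is at most $C\delta^{2\ell}$. The total variation distance between the laws of the samples is then at most $C(n\delta^{2\ell})^{1/2}$. Hence $n^{-1/(2\ell)}$ is a lower bound whenever $\epsilon\le\min_j\alpha_j$.

Equal weights with $\sum_ju_j=0$ and $v_j=0$ give $\ell=2$ for every design. If $p<\infty$, write $A=BB\t$, where $B$ has $p$ independent columns. Given an array in $\R^p$, set $u_j=B\mu_j$. Because $|B\t X\t\xi|=|\xi|$, the series (\ref{eq:F}) for $(\alpha_j,Xu_j,v_j)$ is the series of that array evaluated at $B\t X\t\xi$. We may therefore take $\ell=r_p(m)$, which proves (b). If $m>p$, choose $m$ equally weighted points in $\R^p$ with mean zero and covariance $I_p$, and let $v_j=-1$. This gives $\ell=3$ and completes (c).
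\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:M0}]
Apply the preceding construction to the interior component, with $\ell=r_p(m)$ and $\delta=C\delta_n$. The squared Hellinger distance is jointly convex, so adding the same remaining components to both distributions does not increase it. The total variation bound therefore still holds, and it implies the statement about $\hat M$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:few}]
Regard $(\mu,v)$ as a random variable that equals $(\mu_j,v_j)$ with probability $\alpha_j$.

(a) The order is at least three if and only if $\E\mu=0$ and $\E\mu\mu\t=-(\E v)I_T$. This matrix is nonzero, so its rank is $T$, which requires $m\ge T+1$. A regular simplex with a suitable constant $v$ satisfies both conditions.

(b) The $2T$ equally weighted points $\pm\sqrt T e_l$, with $v=-1$, have order at least four. It remains to exclude an array of order at least four with $m<2T$. Rescale such an array so that $\E\mu\mu\t=I_T$, and rotate it so that $w:=-\E[v\mu]=\omega e_T$. The cubic terms give $\E(\xi\t\mu)^3=3(w\t\xi)|\xi|^2$. By polarization,
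\[
\E[(\xi\t\mu)(\eta\t\mu)^2]=(w\t\xi)|\eta|^2+2(w\t\eta)(\xi\t\eta).
\]
With $f_\eta:=\eta\t(\mu-w)$, it follows that
\begin{equation}\label{eq:sides}
\E[(\xi\t\mu)f_\eta^2]=0\qquad\text{for all }\eta\text{ and all }\xi\perp e_T.
\end{equation}
Call $\mu_j$ axial if it is a multiple of $e_T$. Choose $\xi\perp e_T$ such that $\xi\t\mu_j\ne0$ for every non-axial point. By (\ref{eq:sides}), if $f_\eta$ vanishes at the points strictly on one side of $\xi^\perp$, it vanishes at all non-axial points. For $0\ne\eta\perp e_T$, it would then vanish at every point, which is impossible. Each side therefore contains at least $T-1$ points.

Because $m<2T$, one side contains exactly $T-1$ points, and at most one point is axial. Hence some $f_\eta$ with $\eta\ne0$ vanishes at all non-axial points. Then $\eta=\E[f_\eta\mu]$ is a multiple of $e_T$. So $z:=e_T\t\mu$ takes only the value $\omega$ and at most one other value $z_0$. From $(z-\omega)(z-z_0)=0$, $\E z=0$, and $\E z^2=1$, we obtain $\omega z_0=-1$ and $\E z^3=\omega+z_0$. But $\E z^3=3\omega$, which gives $2\omega^2=-1$, a contradiction.

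(c) Let
\[
Q(x)=x^4-\frac{6x^2}{T+4}+\frac{3}{(T+2)(T+4)}.
\]
For a unit vector $e$, the polynomial $|\mu|^4Q(e\t\mu/|\mu|)$ is harmonic. Take $e$ in the direction of a point that maximizes $\alpha_j|\mu_j|^4$. If the order exceeds four, Lemma \ref{lem:mean} gives $0\ge Q(1)+(m-1)\min Q$. Here
\[
Q(1)=\frac{T^2-1}{(T+2)(T+4)},\qquad \min Q=-\frac{6(T+1)}{(T+2)(T+4)^2},
\]
so $m\ge(T+1)(T+2)/6$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:many}]
Let $a=\lfloor T/2\rfloor$.

\emph{Upper bound.} Project the means of an array orthogonally onto a subspace of dimension $2a$ in which they are not all zero. Apply Proposition \ref{prop:harm} to the nonzero projections. This gives a harmonic polynomial $h$ on $\R^T$, of degree at most $C_am^{1/a}$, with $\sum_j\alpha_jh(\mu_j)>0=h(0)$. By Lemma \ref{lem:mean}, the order of the array is at most $\deg h$.

\emph{Lower bound.} Let $s=a+1\le T$ and $Z\sim N(0,I_s)$. For even $t$, let $\mathcal P_t$ be the space of real polynomials on $\R^s$ of degree at most $t$ that vanish at the origin. Let $\mathcal K_t$ be the compact set of its nonnegative elements of norm one. We first construct a real functional on polynomials,
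\begin{equation}\label{eq:Lambda}
\Lambda_t h=\sum_{j}\omega_j\,\E\,h(x_j+i\lambda_jZ),\qquad \omega_j>0,\quad \lambda_j>0,\quad x_j\in\R^s,
\end{equation}
that has at most $Jt/2$ terms and is negative on $\mathcal K_t$. Here $i=\sqrt{-1}$, and $J$ is the constant of Lemma \ref{lem:negative}.

Start from $\Lambda_0=0$, and suppose that $\Lambda_{t-2}$ has been constructed. Let $L h$ be the functional of Lemma \ref{lem:negative} for degree $t$, applied to the homogeneous part of $h$ of degree $t$. On $\mathcal K_t$, we have $Lh\le0$. Equality holds only if $\deg h\le t-2$, and in that case $\Lambda_{t-2}h<0$. By compactness, $\Lambda_{t-2}+\omega L$ is negative on $\mathcal K_t$ for large $\omega$. With the points $x_j$ of Lemma \ref{lem:negative},
\[
\lambda^{-t}\sum_j\E\,h(\lambda x_j+i\lambda Z)\to Lh\qquad\text{as }\lambda\to\infty,
\]
uniformly on $\mathcal K_t$. Replacing $L$ by the left-hand side, for a large $\lambda$, defines $\Lambda_t$.

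The functional $-\Lambda_t$ on $\mathcal P_t$ belongs to the convex cone generated by point evaluations. Otherwise, separation would give a nonzero $h\in\mathcal P_t$ with $h\ge0$ and $\Lambda_th\ge0$. By Carath\'eodory's theorem, $-\Lambda_t$ is a positive combination of at most $\binom{t+s}{s}$ evaluations. Add these to (\ref{eq:Lambda}) as terms with $\lambda_j=0$, and normalize all weights to have sum one. The resulting functional vanishes on $\mathcal P_t$. Applying it to $h(x)=(\zeta\t x)^k$, $1\le k\le t$, gives
\begin{equation}\label{eq:block}
\sum_j\omega_j\exp\big(x_j\t\zeta-\lambda_j^2|\zeta|^2/2\big)=1+O(|\zeta|^{t+1}),\qquad\zeta\in\R^s.
\end{equation}
The quadratic terms show that the $x_j$ are not all zero.

We now add the remaining $T-s$ coordinates. Let $(z_l,\omega_l')$ be the nodes and weights of the product Gauss--Hermite rule for $N(0,I_{T-s})$ with $(t/2+1)^{T-s}$ nodes, which is exact through degree $t$. Replace each term with $\lambda_j>0$ by the points $\mu=(x_j,\lambda_jz_l)$, with $v=-\lambda_j^2$ and weights $\omega_j\omega_l'$. Replace each term with $\lambda_j=0$ by the single point $\mu=(x_j,0)$, with $v=0$ and weight $\omega_j$. For $\xi=(\zeta,\zeta')$, the factor that involves $\zeta'$ in the $j$th term of (\ref{eq:F}) is $1+O(|\zeta'|^{t+1})$ in both cases. By (\ref{eq:block}), the array has order at least $t+1$. Its size is at most
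\[
\binom{t+s}{s}+\frac{Jt}{2}\Big(\frac t2+1\Big)^{T-s}\le Ct^{a+1},
\]
because $T-s\le a$. Choosing the largest even $t$ with $Ct^{a+1}\le m$ proves the bound for large $m$. The remaining values of $m$ are covered by $r_T(m)\ge2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:harm}]
If $a=1$, identify $\R^2$ with $\C$. Take the real part of the complex polynomial of degree at most $m$ that equals $0$ at the origin and $1$ on $S$.

Let $a\ge2$. We project $S$ generically to $\C^a$, place the image on a variety with equations of low degree, and lift that variety back. The lifting differentiates the equations with respect to the projection, as in Kronecker's parametrization of a variety; compare also \citet{laudal}.

\emph{Step 1: the projection.} Write $\langle x,x'\rangle=\sum_lx_lx_l'$ on $\C^{2a}$, and call $x$ null if $\langle x,x\rangle=0$. Let $\Bbbk\subset\C$ be the algebraic closure of the field generated by the coordinates of the points of $S$. As $\Bbbk$ is countable, we can choose $\Gamma\in SO(2a,\C)$ generic over $\Bbbk$, that is, outside every proper subvariety defined over $\Bbbk$. For $l\le a$, define linear coordinates
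\[
y_l=\frac{(\Gamma x)_l+i(\Gamma x)_{a+l}}{\sqrt2},\qquad w_l=\frac{(\Gamma x)_l-i(\Gamma x)_{a+l}}{\sqrt2},\qquad \pi x:=y .
\]
Then $\langle x,x\rangle=2y\t w$ and $\pi\pi\t=0$. Consequently, every polynomial in $\pi x$ is harmonic. Every vector in $\ker\pi$ is null, so $0\notin\pi S$. We use three further facts.

(F1) \emph{If $\mathcal C\subset\mathbb P^{2a-1}$ is a variety of dimension at most $a-2$, defined over a field over which $\Gamma$ is generic, then $\mathbb P(\ker\pi)$ does not meet $\mathcal C$.} The group acts transitively on the nonzero null vectors, and $\{y=0\}$ has codimension $a-1$ among them. Each point of $\mathcal C$ therefore excludes a set of rotations of codimension at least $a-1$. The union of these sets is a proper closed subvariety defined over the given field.

(F2) Let $\partial$ be a derivation of $\C$ over $\Bbbk$. For a polynomial $\Phi(x)$, let $\Phi^\partial$ be obtained by applying $\partial$ to its coefficients. For $x\in S$, we have $\partial(\Phi(x))=\Phi^\partial(x)$. Thus \emph{an equation that holds at a point of $S$ may be differentiated}. The forms $y^\partial$ and $w^\partial$ are linear in $(y,w)$, so this operation raises the degrees in $y$ and in $w$ by at most one each. For every skew-symmetric matrix $B$ over $\Bbbk$, there is a derivation with $y^\partial=Bw$ and $w^\partial=0$. Indeed, this infinitesimal transformation preserves $y\t w$. It defines an invariant vector field on the group, hence a derivation of $\Bbbk(\Gamma)$, and that derivation extends to $\C$.

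(F3) \emph{Let $\cZ\subset\C^{2a}$ be irreducible. Suppose that its ideal is generated, at a general point, by polynomials $\Phi_l$ such that every $\Phi_l^\partial$ vanishes on $\cZ$ for every $\partial$. Then $\cZ$ is defined over $\Bbbk$.} If $\Phi$ vanishes on $\cZ$, write $h\Phi=\sum_lh_l\Phi_l$ with $h\not\equiv0$ on $\cZ$. Differentiation shows that $\Phi^\partial$ vanishes on $\cZ$. So the part of the ideal of any bounded degree is stable under all $\partial$. Its reduced echelon basis is therefore annihilated by all $\partial$ and has coefficients in $\Bbbk$.

\emph{Step 2: a variety through the projected points.} Apply Lemma \ref{lem:variety} to $\pi S$, with a constant $K$ specified below. We obtain $D\le C m^{1/a}$, an irreducible variety $\cY\subset\C^a$ of codimension $\kappa\ge1$, and polynomials $P_1,\dots,P_\kappa$.

Call a polynomial in $y$ \emph{small} if its degree is at most $D$ times a constant that depends only on $a$. A \emph{fraction} is a ratio of small polynomials whose denominator is not identically zero on $\cY$. A statement holds on \emph{most of $S$} if it holds at all $x\in S$ with $g(\pi x)\ne0$, for some small $g\not\equiv0$ on $\cY$. The number of algebraic operations below is bounded in terms of $a$, and the implied constants do not involve $K$. We can therefore fix $K=K(a)$ so that every small polynomial that occurs has degree at most $KD$.

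Lemma \ref{lem:trace}, applied with $\cZ=\cY$ and $\Phi=1$, shows that $\pi x\in\cY$ on most of $S$. Together with Lemma \ref{lem:variety}(b), this gives the following equivalence:
\begin{equation}\label{eq:star}
\text{a fraction vanishes on most of $S$ if and only if it vanishes on $\cY$.}
\end{equation}

\emph{Step 3: each $w_l$ equals a fraction on most of $S$.} Let $P$ be one of $P_1,\dots,P_\kappa$, and write $P_{,l}=\partial P/\partial y_l$. Differentiating $P(y)=0$ by (F2), with elementary skew-symmetric matrices, gives
\begin{equation}\label{eq:lin}
P_{,j}(y)\,w_l-P_{,l}(y)\,w_j=R_{jl}(y)\quad\text{on }S,\qquad\deg R_{jl}\le D.
\end{equation}
If $\kappa\ge2$, some $2\times2$ minor of the gradients of $P_1$ and $P_2$ is not identically zero on $\cY$. The two corresponding equations express two coordinates of $w$ as fractions, and (\ref{eq:lin}) then gives the others.

Let $\kappa=1$ and $P=P_1$. Suppose first that $\cY$ is a hyperplane, and let $V$ be the span of the differences of the points of $S$ that lie over $\cY$. On any real $a$-dimensional subspace defined over $\Bbbk$, the map $\pi$ has complex rank $a$ for some real rotation, and hence for the generic rotation $\Gamma$. It follows that $\dim V\le a-1$. By (F1), $\pi$ is injective on the complexification of $V$. So $w$ is an affine function of $y$ on most of $S$.

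Suppose now that $\cY$ is a hypersurface but not a hyperplane. Number the coordinates so that $P_{,1}\not\equiv0$ on $\cY$. By (\ref{eq:lin}), on most of $S$,
\begin{equation}\label{eq:line}
w=w^0(y)+\tau\,\nabla P(y)/P_{,1}(y),\qquad\tau:=w_1,
\end{equation}
where $w^0$ is a vector of fractions. Differentiate $P(y)=0$ twice with the same $B$, and substitute (\ref{eq:line}). The result is an equation of degree at most two in $\tau$, whose coefficient of $\tau^2$ is $(B\nabla P)\t(\nabla^2P)(B\nabla P)/P_{,1}^2$. At a general point, the vectors $B\nabla P$ are Zariski dense in the tangent space of $\cY$. Because $\cY$ is not a hyperplane, its second fundamental form is nonzero, so this coefficient is not identically zero on $\cY$ for some $B$. Thus, on most of $S$,
\begin{equation}\label{eq:quad}
\tau^2+f_1(y)\tau+f_0(y)=0
\end{equation}
for fractions $f_0$ and $f_1$.

Assume, for a contradiction, that $\tau$ does not equal a fraction on most of $S$. By (\ref{eq:star}), any relation $f\tau+f'=0$ on most of $S$, with fractions $f$ and $f'$, then has $f=f'=0$ on $\cY$. Likewise, the discriminant of (\ref{eq:quad}) is not identically zero on $\cY$. Equations (\ref{eq:line}) and (\ref{eq:quad}) thus define an unramified double cover of an open subset of $\cY$. Its closure $\cZ'$ contains most of $S$.

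The polynomial $P$ and these equations, with denominators cleared, generate the ideal of $\cZ'$ at general points. Their derivatives under any $\partial$ vanish on most of $S$. Modulo (\ref{eq:line}) and (\ref{eq:quad}), those derivatives reduce to relations $f\tau+f'=0$, so they vanish on $\cZ'$. By (F3), each component of $\cZ'$ is defined over $\Bbbk$.

Choose a component $\cZ_1$ and a point $x\in\cZ_1$ generic over $\Bbbk(\Gamma)$. Then $\Gamma$ is generic over $\Bbbk(x)$. The other point $x'$ of the cover over $\pi x$ lies in a component $\cZ_2$, and $x'-x\in\ker\pi$. If $\langle x''-x,x''-x\rangle$ did not vanish for all $x''\in\cZ_2$, the null directions from $x$ to $\cZ_2$ would form a set of dimension at most $a-2$, contrary to (F1). As $x$ is generic, it follows that
\begin{equation}\label{eq:null}
\langle x_1-x_2,\,x_1-x_2\rangle=0\qquad\text{for all }x_1\in\cZ_1,\ x_2\in\cZ_2.
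\end{equation}
Taking differences in both arguments shows that the direction spaces of the affine spans of $\cZ_1$ and $\cZ_2$ are orthogonal. Each is mapped onto $\C^a$ by $\pi$, because $\cY$ is not a hyperplane. Hence each has dimension $a$, and $w$ is an affine function of $y$ on each of $\cZ_1$ and $\cZ_2$. In particular, $\cZ_1\ne\cZ_2$ and $\cZ'=\cZ_1\cup\cZ_2$. By (\ref{eq:null}), a real point of $\cZ_1$ and a real point of $\cZ_2$ must coincide. So one of the two components contains all of $S\cap\cZ'$, and $\tau$ is affine in $y$ on most of $S$. This contradiction completes Step 3.

\emph{Step 4: the lifted variety.} By Step 3, $g(y)w=R(y)$ on most of $S$, where $g$ and the entries of $R$ are small and $g\not\equiv0$ on $\cY$. Let $\cZ$ be the closure of the graph of $R/g$ over $\cY$. It contains most of $S$, and $\pi:\cZ\to\cY$ is birational. At a general point, its ideal is generated by the $P_l$ and the entries of $gw-R$. Their derivatives under any $\partial$ become fractions when $w=R/g$ is substituted, so they vanish on $\cZ$ by (F2) and (\ref{eq:star}). By (F3), $\cZ$ is defined over $\Bbbk$. Its set of points at infinity has dimension at most $a-2$ and misses $\mathbb P(\ker\pi)$ by (F1). Therefore $|x|\le C(1+|\pi x|)$ on $\cZ$, and Lemma \ref{lem:trace} applies.

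\emph{Step 5: the harmonic polynomial.} Choose a small $b\not\equiv0$ on $\cY$ such that every $x\in S$ with $b(\pi x)\ne0$ lies in $\cZ$. Since $\cY$ contains a point of $\pi S$, which is nonzero, we can multiply $b$ by a linear form and assume that $b(0)=0$. Let $\Delta$ be the polynomial of Lemma \ref{lem:trace}. Let $\Phi$ be the polynomial on $\C^{2a}$ that equals $\overline{(b\Delta)(\pi x)}$ for real $x$, and put
\[
h(x):=\operatorname{Re}\{b(\pi x)\,g_\Phi(\pi x)\},\qquad x\in\R^{2a}.
\]
This polynomial is harmonic, has degree at most $C_am^{1/a}$, and vanishes at the origin. On $S$, it equals $|(b\Delta)(\pi x)|^2$. Because $b\Delta$ is small and is not identically zero on $\cY$, Lemma \ref{lem:variety}(b) shows that $h$ is positive at some point of $S$.
\end{proof}

\section{Auxiliary results and their proofs}

\subsection{Lemmas on normal moments}

\begin{lemma}\label{lem:mean}
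If $h$ is a harmonic polynomial whose degree is less than the order of an array, then $\sum_j\alpha_jh(\mu_j)=h(0)$. Moreover, $2\le r_T(m)\le m$ for $T\ge2$ and $m\ge2$.
\end{lemma}

\begin{proof}
Apply $h(\nabla_\xi)$ to (\ref{eq:F}) at $\xi=0$. The $j$th exponential contributes $\sum_{k\ge0}(v_j/2)^k(\mathcal L^kh)(\mu_j)/k!=h(\mu_j)$, where $\mathcal L$ is the Laplacian. The right-hand side contributes $h(0)$.

Any array with $\sum_j\alpha_j\mu_j=0$ has order at least two. For the upper bound, rotate so that the numbers $z_j=\mu_{j1}+i\mu_{j2}$ are not all zero. If the order exceeded $m$, we would have $\sum_j\alpha_jz_j^k=0$ for $1\le k\le m$. After equal nonzero values are grouped, this is a Vandermonde system, and it has no positive solution.
\end{proof}

\begin{lemma}\label{lem:compact}
Let $T\ge2$ and $r=r_T(m)$. There is $c=c(T,m,\epsilon)>0$ such that every array of size $m$ with $\min_j\alpha_j\ge\epsilon$ satisfies $\max_{1\le|\gamma|\le r}|F_\gamma|\,\rho^{-|\gamma|}\ge c$, where $\rho=\max_j|\mu_j|$.
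\end{lemma}

\begin{proof}
Replacing $(\mu_j,v_j)$ by $(\mu_j/\rho,v_j/\rho^2)$, we may assume that $\rho=1$. If the claim fails, there is a sequence of arrays along which $\alpha_j$ and $\mu_j$ converge and $F_\gamma\to0$ for $1\le|\gamma|\le r$. For arbitrary $\mu_j$ and $v_j$, the coefficient of $\xi_1^4$ satisfies
\begin{equation}\label{eq:four}
\sum_j\alpha_j\Big(\frac{\mu_{j1}^4}{24}+\frac{\mu_{j1}^2v_j}{4}+\frac{v_j^2}{8}\Big)\ge\sum_j\alpha_j\Big(\frac{v_j^2}{16}-\frac{\mu_{j1}^4}{4}\Big).
\end{equation}
If $r\ge4$, the $v_j$ are therefore bounded. A subsequential limit has order greater than $r$, which is impossible.

If $r\le3$, the $v_j$ enter the relevant coefficients only through $\bar v=\sum_j\alpha_jv_j$ and, when $r=3$, through $\sum_j\alpha_jv_j\mu_j$. These quantities converge, because the coefficients tend to zero. In the limit, $\sum_j\alpha_j\mu_j=0$ and $\sum_j\alpha_j\mu_j\mu_j\t=-\bar vI_T\ne0$. Both limits are therefore realized by $v_j=\bar v+\lambda\t\mu_j$ for a suitable vector $\lambda$. This again gives an array of order greater than $r$.
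\end{proof}

\begin{lemma}\label{lem:negative}
Let $s\ge2$ and $Z\sim N(0,I_s)$. There is $J=J(s)$ such that, for every even $t\ge2$, one can choose at most $J$ points $x_j\in\R^s$ with $\sum_j\E\,h(x_j+iZ)<0$ for every nonzero nonnegative homogeneous polynomial $h$ of degree $t$.
\end{lemma}

\begin{proof}
Let $U$ be uniform on the unit sphere, and let $R_t$ be an independent chi variable with $t+s$ degrees of freedom. Homogeneity, the Gaussian shift formula, and polar coordinates give
\begin{align*}
\E\,h(x+iZ)=i^t\,\E\,h(Z-ix)&=(-1)^{t/2}e^{|x|^2/2}\,\E[h(Z)\cos(x\t Z)]\\
&=(-1)^{t/2}e^{|x|^2/2}\,\E|Z|^t\;\E[h(U)\cos(R_t\,x\t U)].
\end{align*}
If $t/2$ is odd, the single point $x=0$ suffices. If $t/2$ is even, it suffices to find points of equal norm such that
\begin{equation}\label{eq:cos}
\sum_j\E\cos(R_t\,x_j\t u)<0\qquad\text{for all unit vectors }u.
\end{equation}

The function $\Omega(\varrho)=\E\cos(\varrho U_1)$ is a positive multiple of $\varrho^{1-s/2}$ times the Bessel function of order $s/2-1$. It is therefore negative at some $\varrho_0>0$. By approximating the uniform distribution on the sphere, we find finitely many unit vectors $u_j$ with $\max_{|u|=1}\sum_j\cos(\varrho_0u_j\t u)<0$. Because $\E|R_t/\sqrt{t+s}-1|\to0$, the points $x_j=\varrho_0u_j/\sqrt{t+s}$ satisfy (\ref{eq:cos}) for all large $t$.

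Finitely many values of $t$ remain. For each of them, the function
\[
x\mapsto\E[|Z|^t\cos(x\t Z)]=\E|Z|^t\;\E\,\Omega(R_t|x|)
\]
is the Fourier transform of a Schwartz function that vanishes at the origin. It has integral zero and is positive at $x=0$, so it is negative on some sphere. A sufficiently fine finite approximation of the uniform distribution on that sphere satisfies (\ref{eq:cos}).
\end{proof}

\subsection{Lemmas on polynomials}

The next lemma is in the spirit of the polynomial method over varieties \citep{walsh}. Its proof uses the standard technique of cutting down log canonical loci \citep[see][Section 10.4]{laz}, and we first state the facts that it needs.

Let $\fa_1,\dots,\fa_k\subset\C[y_1,\dots,y_a]$ be nonzero ideals, and fix a common log resolution. Let $E$ range over the finitely many prime divisors that are exceptional or occur in the pulled-back ideals. Let $k_E\ge0$ be the coefficient of $E$ in the relative canonical divisor. For a vector $c$ of nonnegative rationals, put
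\[
e_E(c):=\sum_jc_j\operatorname{ord}_E(\fa_j)-k_E,\qquad
\mathcal J(c):=\{h:\operatorname{ord}_E(h)\ge\lfloor e_E(c)\rfloor\text{ for all }E\}.
\]
This is the multiplier ideal of $\prod_j\fa_j^{c_j}$. \emph{If each $\fa_j$ is generated in degree at most $L_j$, then $\mathcal J(c)$ is generated in degree at most $\sum_jc_jL_j$.} This is Nadel's vanishing theorem combined with Mumford's regularity theorem on $\mathbb P^a$ \citep[Corollary 9.4.15 and Theorem 1.8.5]{laz}. Clearing the denominators of $c$ reduces the product to a rational power of a single ideal.

\begin{lemma}\label{lem:variety}
Let $a\ge2$ and $K\ge1$ be integers, and let $S\subset\C^a$ be a nonempty set of at most $m$ points. There exist an integer $1\le D\le C(a,K)m^{1/a}$, an irreducible variety $\cY$ of codimension $\kappa\ge1$ that meets $S$, and polynomials $P_1,\dots,P_\kappa$ of degree at most $D$ such that
\begin{itemize}
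\item[(a)] the $P_l$ vanish on $S\cup\cY$ and have independent gradients at a general point of $\cY$;
\item[(b)] every polynomial of degree at most $KD$ that vanishes on $S$ vanishes on $\cY$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $L_1=\lceil am^{1/a}\rceil$, $D_k=a(L_1+\dots+L_k)$, and $L_{k+1}=KD_k$ for $k\le a$. Let $\fa_k$ be generated by the polynomials of degree at most $L_k$ that vanish on $S$. These ideals are nonzero, because $\binom{L_1+a}{a}>m$. Take a common log resolution that dominates the blow-up of $S$. For $y\in S$, let $e(c,y)$ be the maximum of $e_E(c)$ over the divisors whose image contains $y$.

We construct rational vectors $c^{(k)}$, supported on the first $k$ coordinates and with entries in $[0,a]$. The sets $S_k=\{y\in S:e(c^{(k)},y)\le1\}$ will be nonempty and decreasing. Start from $c^{(0)}=0$ and $S_0=S$. Given $c^{(k-1)}$, multiply it by a rational $\eta<1$ so close to one that $e>1$ still holds on $S\setminus S_{k-1}$. On $S_{k-1}$, we now have $e<1$. Increase the $k$th coordinate until $\min_{y\in S_{k-1}}e(\cdot,y)$ first equals one, and call the result $c^{(k)}$. This happens at a rational value of at most $a$, because the divisor obtained by blowing up $y$ has $k_E=a-1$ and $\operatorname{ord}_E(\fa_k)\ge1$.

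Let $\mathcal J_k=\mathcal J(c^{(k)})$. Since $e(c^{(k)},\cdot)\ge1$ on $S$, this ideal vanishes on $S$. It is generated in degree at most $D_k$, so $\mathcal J_k\subset\fa_{k+1}$. Near a point of $S_k$, it is the ideal of the union of the images of the divisors with $e_E=1$, and so it is radical there. Each such divisor whose image contains the point has $\operatorname{ord}_E(\fa_k)>0$, because it had $e_E<1$ before the $k$th coordinate was increased. Fix $y_*\in S_a$, and write $V(\cdot)$ for a zero set. Near $y_*$,
\[
V(\fa_{k+1})\subset V(\mathcal J_k)\subset V(\fa_k),\qquad k=1,\dots,a.
\]

The $a+1$ local dimensions of the $V(\fa_k)$ at $y_*$ are nonincreasing and lie in $\{0,\dots,a-1\}$. Two consecutive ones, for $k$ and $k+1$, are therefore equal. Let $\cY$ be a component of $V(\fa_{k+1})$ through $y_*$ of that dimension, and let $D=D_k$. Part (b) holds by the definition of $\fa_{k+1}$. The displayed inclusions show that $\cY$ is a component of $V(\mathcal J_k)$. As $\mathcal J_k$ is radical near $y_*$, it equals the ideal of $\cY$ at a general point of $\cY$. Some $\kappa$ of its generators thus satisfy (a).
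\end{proof}

The last lemma is a form of the classical Kronecker interpolation formula.

\begin{lemma}\label{lem:trace}
Let $\cY\subset\C^a$ be irreducible of codimension $\kappa\ge1$. Suppose that $P_1,\dots,P_\kappa$ have degree at most $D$, vanish on $\cY$, and have independent gradients at a general point of $\cY$. Let $\cZ\subset\C^N$ be irreducible, and let a linear map $\pi$ send $\cZ$ birationally to $\cY$, with $|x|\le C(1+|\pi x|)$ on $\cZ$. Then there is a polynomial $\Delta\not\equiv0$ on $\cY$, of degree at most $\kappa D$, with the following property. For every polynomial $\Phi$ on $\C^N$, there is a polynomial $g_\Phi$ on $\C^a$ of degree at most $\deg\Phi+\kappa D$ such that
\[
g_\Phi(\pi x)=\Phi(x)\Delta(\pi x)\ \text{ on }\cZ,\qquad g_\Phi=0\ \text{ on }V(P_1,\dots,P_\kappa)\setminus\cY .
\]
\end{lemma}

\begin{proof}
Choose general linear coordinates $y=(u,z)\in\C^{a-\kappa}\times\C^\kappa$. Then $|y|\le C(1+|u|)$ on $\cY$, and $\Delta:=\det(\partial P/\partial z)$ is not identically zero on $\cY$. Write
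\[
P(u,z)-P(u,z')=B(u,z,z')(z-z'),
\]
where $B$ is a matrix of polynomials of degree less than $D$ with $B(u,z,z)=\partial P/\partial z$. The determinant of $B$ vanishes whenever $(u,z)$ and $(u,z')$ are distinct zeros of $P$.

For $u$ outside a proper algebraic set, the points $x^1,\dots,x^d$ of $\cZ$ over $u$ depend locally holomorphically on $u$ and have distinct images $(u,z^1),\dots,(u,z^d)$. Define
\[
g_\Phi(u,z):=\sum_{k=1}^d\Phi(x^k)\det B(u,z,z^k).
\]
This function is holomorphic where it is defined, and it is bounded by $C(1+|u|+|z|)^{\deg\Phi+\kappa D}$. By the Riemann extension theorem and Liouville's theorem, it is a polynomial of the stated degree. At $z=z^k$, only the $k$th term is nonzero. This gives the first identity on a dense subset of $\cZ$, and hence on $\cZ$.

Finally, let $(u,z)$ be a zero of $P$ outside $\cY$. Approach $u$ through general values. Along a subsequence, the bounded points $x^k$ converge to points of $\cZ$. Their images lie in $\cY$ and so differ from $(u,z)$. Every determinant therefore tends to zero, and $g_\Phi(u,z)=0$.
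\end{proof}

\end{document}
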